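# Hard Games from Every Matrix of Large Cover Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon, Lee and Shraibman showed that a small cover of the convex hull of the columns of a matrix $C$ gives fast additive approximations for quadratic optimization over $C$, and for Nash equilibria of games whose payoffs sum to $C$. We prove a converse for every $C$, allowing rows and columns to be deleted or duplicated and rows to be negated. Fix $\epsilon,\delta>0$. If the $\epsilon$-cover number is $2^D$, with $D$ large, then 3SAT and End-of-Line instances of size $D^{1-\delta}$ reduce nonuniformly to these problems at a constant accuracy. Under nonuniform exponential time hypotheses, covers therefore give the best exponent $\alpha$ in running times of the form $2^{(\log n)^\alpha}\cdot\mathrm{poly}(\text{input})$, for every family of matrices on which they give $\alpha>1$. The main tool is an unconditional structure theorem. It implies that mixtures of the signed rows and of the columns of $C$ form a scaled approximate identity matrix of order $2^{D^{1-\delta}}$.

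**Keywords and phrases** Cover number, Approximate Nash equilibria, Hardness of approximation, Metric entropy

## 1 Introduction

Fix a matrix $C\in[-1,1]^{m\times n}$. How hard is it to maximize $p^TCq$ over distributions obeying linear constraints, or to find a Nash equilibrium of a game $(A,B)$ with $A+B=C$? Alon, Lee and Shraibman [3], building on [4], gave an upper bound. The *cover number* $N_\epsilon(C)$ is the least number of $\ell_\infty$ balls of radius $\epsilon$ that cover the convex hull of the columns of $C$. Given the centers, both problems can be solved to accuracy $O(\epsilon)$ with one linear program per center. Estimates of the cover number account for the approximation schemes known for general games [19], games of low rank [18, 4], and sparse games [9].

This method is nearly optimal in the worst case, under exponential time hypotheses. That was shown for free games in [1], for equilibria of high welfare in [12], and for arbitrary equilibria by Rubinstein [24]. Golowich [16] recently treated vanishing $\epsilon$. In all these results the reduction designs the matrix. They do not apply to a matrix given in advance, and they leave open whether some parameter of $C$ far smaller than the cover number also yields an algorithm.

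In this paper we prove lower bounds for every matrix, in the spirit of Marx's theorem on treewidth [20]. A *blow-up* of $C$ is a matrix obtained by deleting and duplicating rows and columns and negating rows. A cover for $C$ gives a cover of the same size for every blow-up, so the algorithm of [3] treats all blow-ups alike. With logarithms to base 2 and $0<\epsilon<1$, put
$$d_\epsilon(C)=\frac{\log N_\epsilon(C)}{\log(4/\epsilon)}.$$
We show that, at accuracy $\Omega_\delta(\epsilon)$, optimization over blow-ups of polynomial size encodes 3SAT with $d_\epsilon(C)^{1-\delta}$ clauses. For fixed $\epsilon$, so does approximating the best welfare of an equilibrium. Finding an arbitrary approximate equilibrium encodes End-of-Line of the same size. This last reduction uses larger blow-ups, so it bounds the factor in front of a fixed polynomial in the running time. All the reductions are nonuniform in $C$.

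The reductions rest on an approximate characterization of the cover number. In [3, Lemma 19], large cover numbers are certified by shattered sets of columns. We show that a sparse form of shattering is always available as a certificate. The closest earlier results are those on convexified packing [11, 7]. They extract triangular systems from a large covering number, with losses that depend on the dimension or on the geometry of the norm. Our losses do not depend on $m$ or $n$.

## 2 Algorithmic Consequences

A *$C$-game* is a two-player game $(A,B)$ in which $A+B$ is a blow-up of $C$. Its description says which row and column of $C$ each strategy comes from. An *$\epsilon$-equilibrium* is a pair $(p,q)$ from which neither player gains more than $\epsilon$ by deviating. Its *welfare* is $p^T(A+B)q$. Alice plays rows and Bob plays columns.

Reductions are circuits that may depend on $C$ and $\epsilon$. These numbers are rational, and we suppress factors polynomial in the bit length of $\epsilon$ and of an entry of $C$.

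### 2.1 Approximate Nash Equilibria

An End-of-Line instance of size $s$ consists of successor and predecessor circuits of total size $s$. They describe a directed graph with all indegrees and outdegrees at most one, in which the vertex $0$ begins a path. The task is to find another vertex of total degree one.

► **Theorem 1.** *For every $\delta\in(0,1)$ there is a $K$ such that the following holds for all $C$ and $\epsilon$. Let $g\ge2$ and $s$ be integers with $g^K\le s\le d_\epsilon(C)^{1-\delta}$. Then End-of-Line of size $s$ reduces to finding an $(\epsilon/g^K)$-equilibrium of a $C$-game with at most $2^{s/g}$ strategies per player. The payoffs are bounded by an absolute constant, and the reduction has size $2^{O(s/g)}$.*

► **Theorem 2.** *For all $\delta,\epsilon\in(0,1)$ there is a $K$ such that the following holds for all $C$. If $K\le s\le d_\epsilon(C)^{1-\delta}$, there are a number $\theta$ and a reduction of size $(mn)^K$ from 3-CNF formulas with $s$ clauses to $C$-games with payoffs in $[-K,K]$, such that:*

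1. *if the formula is satisfiable, some exact equilibrium has welfare at least $\theta$;*
2. *otherwise, every $(1/K)$-equilibrium has welfare at most $\theta-1/K$.*

### 2.2 Quadratic Optimization

For optimization, the reduction has polynomial size at every accuracy.

► **Theorem 3.** *For every $\delta\in(0,1)$ there is a $K$ such that the following holds for all $C$ and $\epsilon$. If $K\le s\le d_\epsilon(C)^{1-\delta}$, then $C$ has a blow-up $M$ such that 3SAT with $s$ clauses reduces to approximating $\max p^TMq$ within $\epsilon/K$. Here $p$ and $q$ are distributions subject to separate linear constraints. Both $M$ and the reduction have size $\mathrm{poly}(mn)$.*

### 2.3 The Exponent of a Family

Let $(C_n)$ be an infinite family of $n$-by-$n$ matrices with $O(\log n)$-bit entries in $[-1,1]$. Its *cover exponent* is the infimum of those $\beta$ for which $N_\epsilon(C_n)\le2^{(\log n)^\beta}$ for each fixed $\epsilon$ and all large $n$.

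The *complexity exponent* of a problem over blow-ups of $C_n$ is the infimum of those $\beta$ with the following property. There is a $k$ such that, for each fixed accuracy and all large $n$, instances of any length $\ell$ are solved by circuits of size $2^{(\log n)^\beta}\ell^k$.

Call a problem *exponentially hard* if, for some $c>0$ and all large $s$, its instances of size $s$ require circuits of size $2^{cs}$.

► **Corollary 4.** *Let $(C_n)$ have cover exponent $\alpha>1$.*

1. *If 3SAT is exponentially hard, then quadratic optimization and the welfare problem of Theorem 2 have complexity exponent exactly $\alpha$. Neither has a polynomial time approximation scheme.*
2. *If End-of-Line is exponentially hard, then finding an approximate equilibrium has complexity exponent exactly $\alpha$.*

**Proof.** For the upper bounds, hard-wire a cover into the algorithms of [3]. For welfare, maximize $p^Tu$ over the near-equilibria admitted by their linear program for each center $u$.

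For the lower bounds, let $1<\beta<\beta'<\alpha$ and $s=\lfloor(\log n)^{\beta'}\rfloor$. There are $\epsilon,\delta$ such that $s\le d_\epsilon(C_n)^{1-\delta}$ infinitely often. If the exponent $\beta$ were achievable, Theorems 2 and 3 would give 3SAT circuits of size $2^{(\log n)^\beta}n^{O(1)}=2^{o(s)}$. This is so even if $k$ depends on the accuracy. Theorem 1 would give End-of-Line circuits of size $2^{o(s)+O(ks/g)}$, a contradiction for a large constant $g$. ◀

For example, random sign matrices have cover exponent $2$ [3, Theorem 15 and Lemma 23]. They are thus as hard, in this exponent, as any matrices.

The hypothesis on End-of-Line in [8, 24] has the weaker bound $2^{s/\mathrm{polylog}\,s}$. Its nonuniform version can be combined with Theorem 1 by taking $g=\mathrm{polylog}\,s$, at the price of a factor $\mathrm{polylog}\,s$ in the accuracy.

## 3 A Characterization of the Cover Number

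Write $\Delta_n$ for the simplex and $B_1^n$ for the $\ell_1$ unit ball. Let $C^\pm$ consist of the rows of $C$ and of $-C$, and let $Y_C\subseteq\mathbb R^n$ be the convex hull of these rows.

► **Definition 5.** A *$(t,b)$-selector* in $Y\subseteq\mathbb R^n$, of height $h$ and error $\zeta$, consists of indices $j(i,a)\in[n]$, for $i\in[t]$ and $a\in\{0,1\}^b$, and a set $\mathcal T\subseteq(\{0,1\}^b)^t$ of size at least $2^{(1-\zeta)tb}$. For each $w\in\mathcal T$ there must be a $y_w\in Y$ with
$$\big|y_w(j(i,a))-h\cdot\mathbf 1[a=w_i]\big|\le\zeta h\qquad\text{for all }i,a.$$

Thus there are $t$ blocks of columns, and $y_w$ singles out one column in each. If $Y$ is convex and symmetric, the height can be lowered by scaling.

► **Theorem 6.** *For every $\delta\in(0,1)$ there is an integer $K$ with the following property. If $0<\zeta\le1/2$ and $d=d_\epsilon(C)\ge\zeta^{-K}$, then $Y_C$ has a $(t,b)$-selector of height $\zeta^K\epsilon$ and error $\zeta$ with*
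$$tb\ge d^{1-\delta},\qquad 2^b\ge(2/\zeta)^4,\qquad t\le\min\{d,\ \zeta^{-K}\epsilon^{-2}\log(2m)\}.$$

The proof shows that, in the absence of a selector, a point of the convex hull can be identified from little information. It uses three known ideas: localization of covering problems [6], dense models obtained by separation [23], and conditioning to remove correlations [22].

### 3.1 Localization

For the rest of this section put
$$Y=\tfrac2\epsilon Y_C\cap[-1,1]^n,\qquad\|x\|=\max_{y\in Y}\langle x,y\rangle.$$

► **Lemma 7.** *There is a set $\mathcal P\subseteq B_1^n$ of size at least $2^{d_\epsilon(C)}$ whose points have pairwise distances greater than $1/2$ in $\|\cdot\|$.*

**Proof.** Take a maximal set with these distances. The formula for the support function of an intersection gives
$$\|x\|=\min\{\tfrac2\epsilon\|Cu\|_\infty+\|v\|_1:\ x=u+v\}.$$
Hence each $x\in B_1^n$ equals $z+u+v$ with $z\in\mathcal P$, $\|Cu\|_\infty\le\epsilon/4$ and $2v\in B_1^n$. Repeat with $2v$. After $k=\lceil\log(2/\epsilon)\rceil$ rounds we have $z_0,\dots,z_{k-1}\in\mathcal P$ with
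$$\Big\|C\Big(x-\sum_i2^{-i}z_i\Big)\Big\|_\infty\le\epsilon/2+2^{-k}\le\epsilon.$$
So $N_\epsilon(C)\le|\mathcal P|^k$, and $k\le\log(4/\epsilon)$. ◀

### 3.2 Exposed Tuples

Let $\Omega=\{\pm e_1,\dots,\pm e_n\}$. A bar denotes the mean of a distribution on $\Omega$ or of a tuple of its elements. For a distribution $\nu$ put $\nu^\circ(\omega)=(\nu(\omega)+\nu(-\omega))/2$.

Fix $\zeta,\eta\in(0,1/2]$ and set
$$\Lambda=2/\zeta,\qquad c=\zeta\eta^2/8,\qquad\beta=\zeta c/9.$$
A tuple $J\in\Omega^t$ is *$(\nu,\ell)$-exposed* if $\|\bar J-\Lambda\bar\rho\|>\eta$ for every distribution $\rho\le2^\ell\nu^\circ$.

► **Lemma 8.** *Let $\ell\ge1/\beta$ and $t\le2^{\ell/2-2}$ be positive integers. Suppose that $J\sim\nu^t$ is $(\nu,\ell)$-exposed with probability at least $2^{-\beta t\ell}$. Then $Y$ has a $(\lceil ct\rceil,\lfloor\ell/2\rfloor)$-selector of height $\eta/2$ and error $\zeta$.*

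**Proof.** Put $h=\eta/2$, $t'=\lceil ct\rceil$ and $b=\lfloor\ell/2\rfloor$. Let $\lambda$ be the law of $j$ when $\pm e_j$ is drawn from $\nu$.

Let $J=(\pm e_{j_1},\dots,\pm e_{j_t})$ be exposed. By the minimax theorem, some $y\in Y$ satisfies
$$\langle\bar J,y\rangle>\eta+\Lambda\max_{\rho\le2^\ell\nu^\circ}\langle\bar\rho,y\rangle.$$
The maximum is nonnegative, since $\nu^\circ$ has mean zero. Scale $y$ down so that $\langle\bar J,y\rangle=\eta$. The maximum is then less than $\eta/\Lambda=\zeta h$. So the event $\langle\omega,y\rangle>\zeta h$ has $\nu^\circ$-probability less than $2^{-\ell}$, as otherwise conditioning on it would give an admissible $\rho$. Equivalently,
$$\lambda\{j:|y(j)|>\zeta h\}<2^{1-\ell}.\tag{1}$$

Since $|y|\le1$, at least $ht$ indices $i$ have $|y(j_i)|\ge h$. The set $\pm[h,1]$ is covered by at most $2/(\zeta h)$ intervals $\pm[a,a+\zeta h]$ with $a\ge h$. One of them contains $y(j_i)$ for at least $\zeta h^2t/2=ct$ indices. Multiplying $y$ by $\pm h/a$ preserves (1) and brings these values within $\zeta h$ of $h$.

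Call a tuple in $[n]^{t'}$ *marked* if some $y\in Y$ satisfying (1) is within $\zeta h$ of $h$ on all its entries. Every exposed tuple has a marked subtuple. By a union bound, the marked tuples have $\lambda^{t'}$-probability at least $2^{-\beta t\ell-t}$.

Now draw all $j(i,a)$, for $i\in[t']$ and $a\in\{0,1\}^b$, independently from $\lambda$. Fix $w$, condition on the tuple $(j(i,w_i))_i$, and suppose it is marked with witness $y$. By (1), all the other entries have $|y|\le\zeta h$ with probability at least $1-t2^{b+1-\ell}\ge1/2$. The expected number of $w$ having a suitable $y_w$ is therefore at least $2^{t'b-\beta t\ell-t-1}$. Finally,
$$\beta t\ell+t+1\le3\beta t\ell=\zeta ct\ell/3\le\zeta t'b.\qquad◀$$

### 3.3 Proof of the Structure Theorem

A class of functions *$\gamma$-shatters* a set $S$ if there are thresholds $(\theta_\omega)_{\omega\in S}$ such that, for each sign pattern $\sigma$, some function $f_\sigma$ in the class satisfies $\sigma_\omega(f_\sigma(\omega)-\theta_\omega)\ge\gamma$ on $S$. We need a weak form of a standard sampling bound.

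► **Lemma 9** ([10]). *There is a constant $c_0>0$ such that the following holds for $\eta\le1/2$ and $D\ge1$. Suppose a class of $[-1,1]$-valued functions on a finite set $c_0\eta$-shatters no set of size $D$. Then, for any distribution and $k\ge D/(c_0\eta^4)$ independent samples, the expected supremum over the class of the absolute difference between the sample mean and the true mean is at most $\eta$.*

**Proof of Theorem 6.** Choose an integer $r$ with $(r-1)/(r+5)\ge1-\delta$. Set
$$\eta=\Lambda^{-r}/24,\qquad L=\lfloor d^{1/(r+4)}\rfloor,\qquad t_i=L^{i-1},\qquad\ell_i=L^{r+1-i}\quad(1\le i\le r).$$
Thus $t_i\ell_i=L^r$. By taking $K$ large, we may assume that $L$ exceeds any power of $1/\zeta$ whose exponent depends only on $r$. In particular $L^{r-1}\ge d^{1-\delta}$. It is enough to find the selector in $Y$, with height $\Omega(\eta)$ and $tb\ge L^{r-1}$, because $\frac\epsilon2Y\subseteq Y_C$.

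Say that *$k$ samples suffice* if $\mathbb E_{J\sim\mu^k}\|\bar J-\bar\mu\|\le\eta$ for every distribution $\mu$ on $\Omega$. Since $\|x\|\le\frac2\epsilon\|Cx\|_\infty$, Hoeffding's bound shows that any $k\ge k^*=8\ln(2m)/(\epsilon\eta)^2$ samples suffice. The selectors below will have $t\le\min\{d,k^*\}$, which gives the required bound on $t$.

Suppose first that $L^3t_r=L^{r+2}$ samples do not suffice, so that $t_r<k^*$. By Lemma 9, $Y$ $c_0\eta$-shatters $L^r$ points of $\Omega$. The functions $(f_\sigma-f_{-\sigma})/2\in Y$ do so with thresholds zero. By convexity, the projection of $Y$ onto some $L^r$ coordinates contains the cube $[-c_0\eta,c_0\eta]^{L^r}$. This gives a $(t_r,\lfloor\log L\rfloor)$-selector in which $\mathcal T$ contains every word, and we are done.

Otherwise let $r'\le r$ be least such that $L^3t_{r'}$ samples suffice. Then $t_i\le k^*$ for $i\le r'$. If Lemma 8 applies to some $\nu$ and some $(t_i,\ell_i)$ with $i\le r'$, it gives a selector with $tb\ge cL^r/3\ge L^{r-1}$, and again we are done. So assume that
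$$\nu^{t_i}\{(\nu,\ell_i)\text{-exposed tuples}\}<2^{-\beta L^r}\qquad\text{for all }\nu\text{ and all }i\le r'.\tag{2}$$
We derive a contradiction.

Let $X$ be uniform on the set $\mathcal P$ of Lemma 7. Let $\mu_0$ be a distribution on $\Omega$ with mean $X$, chosen as a function of $X$, and let $T_0$ be an empty transcript. For $i=1,\dots,r'$ we construct a transcript $T_i$ extending $T_{i-1}$, a distribution $\nu_i$ determined by $T_i$, and a distribution $\mu_i$ determined by $(X,T_i)$, such that
$$\mu_i\le2^{\ell_i}\nu_i^\circ,\qquad\mathbb E\|\bar\mu_{i-1}-\Lambda\bar\mu_i\|\le2\eta,\qquad I(X;T_i\mid T_{i-1})\le L^{r+3}.\tag{3}$$
By the first property, a sample from $\mu_i$ carries at most $\mathbb E\,\mathrm{KL}(\mu_i\|\nu_i^\circ)\le\ell_i$ bits of information about $X$ given $T_i$. Hence $k$ conditionally independent samples carry at most $k\ell_i$ bits.

At step $i$, write $t=t_i$ and draw $J_1,J_2,\dots$ independently from $\mu_{i-1}$. Put
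$$H_u=H(J_{u+1}\mid T_{i-1},J_1,\dots,J_u).$$
By exchangeability this sequence is nonincreasing, and it is bounded below by $H(J_1\mid X,T_{i-1})$. For $i\ge2$ its total decrease is therefore at most $\ell_{i-1}=L\ell_i$. So some $u\in\{0,t,\dots,(L^2-1)t\}$ has $H_u-H_{u+t}\le\ell_i/L$. For $i=1$ take $u=0$.

Let $T_i=(T_{i-1},J_1,\dots,J_u)$. This reveals at most $L^2t\cdot L\ell_i=L^{r+3}$ further bits about $X$. Let $\nu_i$ be the law of $J_{u+1}$ given $T_i$, and put $J=(J_{u+1},\dots,J_{u+t})$. Each coordinate of $J$ has law $\nu_i$ given $T_i$, so
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(J\mid T_i)\,\big\|\,\nu_i^t\big)=\sum_{v=0}^{t-1}(H_u-H_{u+v})\le L^{r-1}.$$
For $i=1$ the sum is zero, as $t=1$. Any event $E$ satisfies $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+1$. Together with (2), this shows that $J$ is $(\nu_i,\ell_i)$-exposed with probability at most $2/(\beta L)\le\eta$.

If $J$ is not exposed, choose $\rho\le2^{\ell_i}\nu_i^\circ$, as a function of $(T_i,J)$, with $\|\bar J-\Lambda\bar\rho\|\le\eta$. If it is exposed, take $\rho=\nu_i^\circ$, for which this distance is at most 1. Define $\mu_i=\mathbb E[\rho\mid X,T_i]$. Since $\mathbb E[\bar J\mid X,T_i]=\bar\mu_{i-1}$, Jensen's inequality completes (3).

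Finally draw a tuple $F$ of $L^3t_{r'}$ samples from $\mu_{r'}$. Then
$$I(X;T_{r'},F)\le(r+1)L^{r+3},\qquad\mathbb E\|X-\Lambda^{r'}\bar F\|\le2\eta\sum_{i<r'}\Lambda^i+\eta\Lambda^{r'}\le\tfrac18.$$
With probability at least $1/2$, the point $X$ is thus the unique point of $\mathcal P$ within $1/4$ of $\Lambda^{r'}\bar F$. Fano's inequality gives $(r+1)L^{r+3}\ge d/2-1\ge L^{r+4}/2-1$, which is false for large $L$. ◀

### 3.4 Approximate Identity Matrices

► **Corollary 10.** *For every $\delta\in(0,1)$ there is an integer $K$ with the following property. Let $0<\zeta\le1/2$, $d=d_\epsilon(C)\ge\zeta^{-K}$ and $h=\zeta^K\epsilon$. Then there are at least $2^{d^{1-\delta}}$ pairs $(p_\sigma,x_\sigma)\in\Delta_{2m}\times\Delta_n$ such that*
$$\big|p_\sigma^TC^\pm x_{\sigma'}-h\cdot\mathbf 1[\sigma=\sigma']\big|\le\zeta h\qquad\text{for all }\sigma,\sigma'.$$

**Proof.** Apply Theorem 6 with $\delta/2$ and $\zeta'=\zeta/3$, and lower the height to $h$. Put $k=\lceil2\zeta't\rceil$. The number of words agreeing with a given word in at least $k$ blocks is at most
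$$\binom tk2^{b(t-k)}\le\Big(\frac e{2\zeta'}\Big)^k2^{b(t-k)}\le2^{b(t-3k/4)}.$$
We can therefore greedily choose $2^{\zeta'tb/2}\ge2^{d^{1-\delta}}$ words of $\mathcal T$, any two of which agree in fewer than $2\zeta't$ blocks. For each chosen $w$, let $p_w$ be a mixture of rows giving $y_w$, and let $x_w=\frac1t\sum_ie_{j(i,w_i)}$. ◀

Conversely, for $\zeta<1/4$ the points $Cx_\sigma$ are more than $h/2$ apart. Any such system therefore has at most $N_{h/4}(C)$ pairs.

## 4 Lower Bounds via Satisfiability

We use the quasilinear PCP theorem, combined with the usual degree reduction.

► **Lemma 11** ([15]). *There are constants $\gamma\in(0,1)$ and $D$, and a polynomial time map from 3-CNF formulas with $s$ clauses to 3-CNF formulas with $v\le s\log^{O(1)}s$ variables, each occurring at most $D$ times. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\gamma v$ clauses of the output.*

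We take each clause to have exactly three literals, allowing repetitions.

### 4.1 Quadratic Optimization

Fix a rational $\zeta\le\gamma/(1440D)$. Take a selector from Theorem 6 with $\delta/2$ in place of $\delta$. Its height is $h=\Omega_\delta(\epsilon)$, and $tb\ge10v$ when $K\le s\le d^{1-\delta}$ and $K$ is large.

Let $M$ be the matrix whose column $(i,a)$ is column $j(i,a)$ of $C^\pm$. It has polynomial size. Indeed, $N_\epsilon(C)\le\lceil1/\epsilon\rceil^m$ gives $t\le d\le m$. Also, distinct symbols used by $\mathcal T$ in one block have distinct columns. Thus $2^{tb/2}\le|\mathcal T|\le n^t$, and $2^b\le n^2$.

We know nothing about $\mathcal T$ except its size. As in Ajtai's reduction for lattices [2], the Sauer–Shelah lemma supplies the missing structure. Since
$$\sum_{k\le tb/10}\binom{tb}k<2^{tb/2},$$
the set $\mathcal T\subseteq\{0,1\}^{tb}$ shatters at least $tb/10$ bit positions. Taking disjoint copies of the formula from Lemma 11, assume $tb/20\le v\le tb/10$. Identify its variables with shattered positions. Each variable now belongs to a block, and each block meets at most $Db$ clauses.

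For a clause $\kappa$, let $f_\kappa(i,a)$ count its literals that belong to block $i$ and are falsified by $a$. Write $f_\kappa(q)$ for the expectation under $q$, and put $y=M^Tp$. The constraints are
$$y(i,a)\ge-\zeta h,\qquad y(i,a)+y(i,a')\le(1+2\zeta)h\quad(a\ne a'),\tag{4}$$
$$\textstyle\sum_aq(i,a)=1/t\quad\text{for each }i,\tag{5}$$
$$f_\kappa(q)\le2/t\quad\text{for each }\kappa.\tag{6}$$
They are always feasible: take $y=0$ and $q$ uniform.

► **Claim 12.** *If the formula is satisfiable, some feasible pair has $p^TMq\ge(1-\zeta)h$. If it is not, then $p^TMq\le(1-4\zeta)h$ whenever (4) holds up to an additive $\zeta h$, (5) holds, and fewer than $\gamma v/2$ clauses have $f_\kappa(q)>9/(4t)$.*

**Proof.** Extend a satisfying assignment to $w\in\mathcal T$. Taking $y=y_w$ and $q$ uniform on the pairs $(i,w_i)$ proves the first statement.

For the second, call block $i$ *decided* if $q(i,a)>3/(4t)$ for some $a$. Assign the variables of decided blocks by these symbols, and the others arbitrarily. A violated clause lying wholly in decided blocks has $f_\kappa(q)>9/(4t)$. So at least $\gamma v/2$ clauses meet undecided blocks. The fraction of undecided blocks is thus at least $\gamma v/(2Dbt)\ge\gamma/(40D)$.

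Let $u_1\ge u_2$ be the two largest values of $y/h$ in a block. Then $u_1+u_2\le1+3\zeta$ and $u_2\ge-2\zeta$, so $u_1\le1+5\zeta$. In an undecided block the conditional mean of $y/h$ is at most
$$\tfrac34u_1+\tfrac14u_2=\tfrac12u_1+\tfrac14(u_1+u_2)\le\tfrac34+5\zeta.$$
Hence $p^TMq/h\le1+5\zeta-\gamma/(160D)\le1-4\zeta$. ◀

The gap is $3\zeta h=\Omega_\delta(\epsilon)$, which proves Theorem 3.

### 4.2 Enforcing Constraints in a Game

Linear constraints can be enforced by zero-sum penalties, as in Althöfer's gadget [5, 8]. Start with a game $(A_0,B_0)$ and a weight $W$. Let $\Psi_1$ and $\Psi_2$ be finite families of functions on Alice's and Bob's pure strategies, each containing zero. Define the *violations*
$$v_1(p)=\max_{\psi\in\Psi_1}\mathbb E_p\psi,\qquad v_2(q)=\max_{\psi\in\Psi_2}\mathbb E_q\psi.$$

In the *penalized game*, Alice plays $(i,\psi_2)$ and Bob plays $(j,\psi_1)$. They receive their original payoffs, and Alice pays Bob $W(\psi_1(i)-\psi_2(j))$. The sum of the payoff matrices is a blow-up of $A_0+B_0$.

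► **Lemma 13.**

1. *Let $p,q$ be the marginals on the original strategies in an $\epsilon'$-equilibrium of the penalized game. If $v_1(p')=0$, then*
$$p'^TA_0q\le p^TA_0q-Wv_1(p)+2\epsilon'.$$
*The symmetric statement holds for Bob.*
2. *If $A_0=B_0$ and $v_1(p')=v_2(q')=0$, then the penalized game has an exact equilibrium of welfare at least $2p'^TA_0q'$.*

**Proof.** Expected payoffs depend only on the four marginals. Bob may change his second coordinate, so the expectation of $W\psi_1(i)$ is at least $Wv_1(p)-\epsilon'$. Alice may change her first coordinate to $p'$, which makes this expectation nonpositive. This gives the first part.

For the second, let $(p,q)$ maximize $p^TA_0q-Wv_1(p)-Wv_2(q)$. Then $p$ is optimal in the zero-sum game with payoff $(A_0q)_i-W\psi_1(i)$. Let Bob draw $\psi_1$ from an optimal strategy in that game, and let Alice draw $\psi_2$ symmetrically. All four marginals are best responses, and $p^TA_0q\ge p'^TA_0q'$. ◀

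### 4.3 Equilibria of High Welfare

**Proof of Theorem 2.** Greedily color the clauses with $3Db$ colors so that clauses meeting a common block get different colors. Each color class has at most $t$ clauses.

Take $A_0=B_0=M/2$. Let $\Psi_1$ consist of zero and the inequalities (4), written as $\mathbb E_p\psi\le0$. Let $\Psi_2$ consist of the functions
$$\mathbf 1[i\in I]-|I|/t\qquad\text{and}\qquad\sum_{\kappa\in F}\big(f_\kappa(i,a)-2/t\big),$$
where $I\subseteq[t]$ and $F$ is a subset of a color class. All these functions are bounded by 3. Since $t=O_{\delta,\epsilon}(\log 2m)$, there are polynomially many of them. Put $\xi=\zeta h/2$ and $W=2/\xi$.

If the formula is satisfiable, Claim 12 and Lemma 13 give an exact equilibrium of welfare at least $(1-\zeta)h$.

Suppose it is not, and consider a $(1/2)$-equilibrium. By Lemma 13, both violations are at most $\xi$. Reweighting the blocks gives a distribution $\tilde q$ that satisfies (5) and is within total variation distance $\xi$ of $q$. The function $\sum_{\kappa\in F}f_\kappa$ takes values in $[0,3]$, so
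$$\sum_{\kappa\in F}\big(f_\kappa(\tilde q)-2/t\big)\le4\xi.$$
Each class therefore has at most $16\xi t$ clauses with $f_\kappa(\tilde q)>9/(4t)$. In all there are at most $48D\xi tb\le960D\xi v<\gamma v/2$. By Claim 12, the welfare is at most $p^TM\tilde q+2\xi\le(1-3\zeta)h$. ◀

## 5 Lower Bounds via End-of-Line

We pass through cyclic networks with few nodes and a large alphabet. The approximate identity of Corollary 10 will carry symbols from Bob to Alice, and the zero-sum part of the game will do the computation.

► **Definition 14.** A *network* over an alphabet $\Sigma$ has nodes $c\in[G]$. Node $c$ has at most $|\Sigma|^2$ actions, and each action $\omega$ has an output $\mathrm{out}_c(\omega)\in\Sigma$. A *state* $u$ assigns a distribution $u_c$ on $\Sigma$ to every node. The *score* of $\omega$ at $c$ is
$$\sum_{c',a}R_c(\omega;c',a)\,u_{c'}(a),$$
with given coefficients in $[-3,3]$. The state is *$\tau$-consistent* if $u_c(\mathrm{out}_c(\omega))\ge0.99$ whenever $\omega$ outscores all other actions at $c$ by at least $\tau$.

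Scores may have constant terms, since each $u_c$ sums to one.

### 5.1 From End-of-Line to Networks

The construction uses staggered thresholds and averaging, as in [13, 14]. It also uses the idea from [17] of reversing direction as one moves away from a path.

► **Lemma 15.** *Let $1\le k\le s$. An End-of-Line instance of size $s$ can be converted to a network with $G=O(k^3)$ and $|\Sigma|=2^{O(s/k)}$, such that every $\tau$-consistent state yields a solution, for some $\tau=\Omega(1/k)$. Both steps take time $\mathrm{poly}(s,|\Sigma|)$.*

**Proof.** Discard isolated vertices. Replace every other vertex $x$ by a path $(x,1)\to\dots\to(x,5)$, and put a new source $o=(0,0)$ before $(0,1)$. Call the second coordinate the *color*. Cycles now have length at least ten, five consecutive vertices have distinct colors, and $o$ is the only vertex of color 0. Let $*=(0,6)$ be an extra string, which is not a vertex.

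Represent a string $v=(x,\text{color})$ by $k$ *words* $v_1,\dots,v_k$. Each holds the color and $\lceil s/k\rceil$ bits of $x$, padded if necessary. A word has $\ell=\lceil s/k\rceil+3$ bits. We take $\Sigma=\{0,1\}^{40\ell}$, so a symbol can hold a list of 20 words.

*The voting rule.* There are $Q=100(20k+1)$ voters. Each has $k$ output nodes, which hold the words of its vote. Let $\pi_l$ be the average of the distributions at the voters' $l$th output nodes, and put $\mu=\pi_1(*_1)$.

Voter $i$ has the threshold $\theta_i=(1+i/Q)/20\in(0.05,0.1]$. Let $S_i$ be the set of strings $v$ of color at most 5 with $\pi_l(v_l)>\theta_i$ for every $l$. These sets are nested. Call a set *legal* if it is nonempty and lies on a directed path with at most three vertices. Voter $i$ follows the first rule that applies.

1. If $\mu>1/2+\theta_i$, vote for $o$.
2. If $S_i$ is not legal, vote for $*$.
3. If $\mu>\theta_i$, vote for the predecessor of the last element of $S_i$. This is a *backward* vote.
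4. Vote for the successor of the first element of $S_i$. This is a *forward* vote.

A missing predecessor or successor is replaced by the vertex itself.

*Implementation.* For each $i$ and $l$ there is a node whose actions are the sets $F$ of at most 20 words. Its score is $\sum_{a\in F}(\pi_l(a)-\theta_i)$ and its output is $F$. One more node for each voter has two actions, with scores $0$ and $\mu-1/2-\theta_i$, and outputs its action.

A Boolean circuit of size $O(s)$ computes the vote from these outputs. Indeed, suppose some color appears in all $k$ lists and appears twice in one of them. If this color is at most 5, then $S_i$ is illegal. If there is no such color, $S_i$ has at most six elements. These can be read off and tested with $O(1)$ calls to the given circuits.

To simulate this circuit, note that a node can apply any function $f:\Sigma^2\to\Sigma$ to nodes $c,c'$. Give it actions $(a,a')$ with score $u_c(a)+u_{c'}(a')$ and output $f(a,a')$. If each input has mass $0.99$ on a symbol, then in a consistent state the output has mass $0.99$ on the correct value. Now cut the circuit, in topological order, into $O(k)$ groups of $\ell$ gates. A group reads at most $2\ell$ earlier bits. A chain of $O(k)$ nodes collects these bits, and one node evaluates the group. The output words are collected in the same way. Each voter needs $O(k^2)$ nodes.

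*Reliable voters.* Put $\tau=1/(40Q)$ and fix a $\tau$-consistent state. Call voter $i$ *reliable* if every $\pi_l(a)$ is at distance at least $\tau$ from $\theta_i$, and $\mu$ is at distance at least $\tau$ from $1/2+\theta_i$. The intervals $(\theta_i-\tau,\theta_i+\tau)$ are disjoint and lie above $0.05$. So at most $20k+1=Q/100$ voters are unreliable. A reliable voter has mass $0.99$ on each word of its prescribed vote.

From now on, votes and sets $S_i$ are those of reliable voters. Let $w(v)$ be the number of votes for $v$, divided by $Q$. Then
$$\sum_vw(v)\ge0.99,\qquad\Big|\pi_l(a)-\sum_{v:\,v_l=a}w(v)\Big|\le0.02.\tag{7}$$

If any $S_i$ is legal, let $S$ be the largest legal one. Every vote other than $o$ and $*$ is within one step of $S$, so these votes lie on a path with at most five vertices. Hence distinct votes have distinct colors. If $v\in S_i$, then by (7) each word of $v$ occurs in a vote. These votes all have the color of $v$, so they coincide. We conclude that
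$$\text{every element of every }S_i\text{ receives a vote.}\tag{8}$$
Also $|\mu-w(*)|\le0.02$.

We claim that some legal $S_i$ contains a vertex of total degree one other than $o$. Such a vertex gives a solution, and it can be found by computing each voter's lists. Suppose there is none.

*Case 1: $\mu>0.1$.* There are no forward votes. If $S$ exists, its last element receives a vote by (8). That element is not the true predecessor of any element of $S$, so it must be $o$, and $S=\{o\}$. Whether or not $S$ exists, all votes are for $o$ or $*$. By (8), every $S_i$ is contained in $\{o\}$.

Since $w(*)>0$, some voter uses rule 2. For this voter $\mu\le0.6$ and $S_i=\emptyset$. Thus $w(*)\le0.62$ and $w(o)\le0.12$, contradicting (7).

*Case 2: $\mu\le0.1$.* Rule 1 is not used and $w(*)\le0.12$, so $S$ exists. Let $e$ and $f$ be its first and last elements, and let $P$ be the path from $e$ to $f$. Both $e$ and $f$ receive votes. A vote for $e$ must be backward. Hence $\mu>0.05$, and so $w(*)>0$.

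We show that all votes other than $*$ lie on a path with at most three vertices. A legal set with two or more elements produces a vote in $P$. By nestedness, at most one legal singleton $\{v\}$ occurs, and it produces votes within one step of $v$. So the assertion is clear unless $P$ has three vertices and $v\in\{e,f\}$. If $v=f$, every legal set contains $f$, all backward votes go to the middle vertex, and $e$ receives no vote. If $v=e$, all forward votes go to the middle vertex, and $f$ receives no vote. Both are impossible.

By (8), every $S_i$ lies on this short path. One of its vertices has $w\ge0.87/3$, and by (7) it belongs to every $S_i$. So every $S_i$ is legal, contradicting $w(*)>0$. ◀

### 5.2 From Networks to Games

► **Lemma 16.** *Consider a network with $G$ nodes over $\Sigma$, and let $0<h,\tau\le1$. Suppose there are pairs $(p_\sigma,x_\sigma)$, indexed by $\sigma\in[G]\times\Sigma$, as in Corollary 10 with height $h$ and $\zeta=1/(16G)$. Then there is a $C$-game with $2^G(G|\Sigma|)^{O(1)}$ strategies and payoffs in $[-62,62]$ whose $\epsilon'$-equilibria yield $\tau$-consistent states, where $\epsilon'=h\tau/(1600G^3)$.*

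**Proof.** Let $N=G|\Sigma|$. By Carathéodory's theorem we may give each $x_\sigma$, and then each $p_\sigma$, a support of size at most $N+1$ without changing any $p_\sigma^TC^\pm x_{\sigma'}$. Let $M$ be the submatrix of $C^\pm$ on the rows and columns used.

In the base game Alice plays $(\sigma,i)$, where $\sigma=(c,a)$ and $i$ is a row of $M$. Bob plays $(c',\omega,j)$, where $\omega$ is an action at $c'$ and $j$ is a column. Write $\sigma'=(c',\mathrm{out}_{c'}(\omega))$. With $\lambda=h/(48G)$, the payoffs are
$$B_0=\lambda R_{c'}(\omega;c,a),\qquad A_0=M_{ij}-B_0.$$
Penalize this game with weight $W=15$ and the following families, where $I$ ranges over the subsets of $[G]$.

- $\Psi_1$ consists of $\mathbf 1[c\in I]-|I|/G$ and of $\pm(M_{ij}-(p_\sigma^TM)_j)$ for each fixed column $j$.
- $\Psi_2$ consists of $\mathbf 1[c'\in I]-|I|/G$ and of $\pm(M_{ij}-(Mx_{\sigma'})_i)$ for each fixed row $i$.

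The result is a $C$-game with the stated size and payoffs.

Compare the base game with an *ideal game*. There the nodes $c,c'$ are uniform and independent. Alice chooses distributions $u_c$ on symbols, Bob chooses distributions $z_{c'}$ on actions, and $M_{ij}$ is replaced by $p_\sigma^TMx_{\sigma'}$.

Base strategies with violations $v_1,v_2$ induce ideal strategies by conditioning on the node, arbitrarily at nodes of probability zero. Replacing $M_{ij}$ changes the expected payoffs by at most $v_1+v_2$. Making the nodes uniform changes them by at most $4(v_1+v_2)$. Conversely, every ideal strategy comes from a base strategy with no violation: draw $i$ from $p_\sigma$, or $j$ from $x_{\sigma'}$.

Let $(u,z)$ be induced by an $\epsilon'$-equilibrium. By Lemma 13, Alice can gain at most
$$5v_2+5(v_1+v_2)-15v_1+2\epsilon'=10(v_2-v_1)+2\epsilon'$$
in the ideal game. Likewise Bob can gain at most $10(v_1-v_2)+2\epsilon'$. Their largest gains are nonnegative, so each is at most $4\epsilon'$.

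Suppose $\omega$ outscores all other actions at $c$ by $\tau$. By switching to $\omega$ there, Bob gains at least $\lambda\tau G^{-2}(1-z_c(\omega))$. Hence $z_c(\omega)\ge3/4$.

Alice's ideal payoff, conditioned on playing $(c,a)$, is within $h/(8G)$ of $\frac hG\Pr_{z_c}[\mathrm{out}_c=a]$. So the symbol $a^*=\mathrm{out}_c(\omega)$ beats every other by at least $h/(4G)$. Switching to it gains at least $h(1-u_c(a^*))/(4G^2)$, and therefore $u_c(a^*)\ge0.99$. ◀

**Proof of Theorem 1.** Apply Lemma 15 with $k=c_1g$, for a large absolute constant $c_1$. If $K$ is large, then $d_\epsilon(C)\ge s\ge g^K$ allows us to apply Corollary 10 with $\zeta=1/(16G)$. It gives at least $2^s\ge G|\Sigma|$ pairs, of height $\epsilon/g^{O_\delta(1)}$. Lemma 16 then gives a game with $2^{O(s/k+k^3)}\le2^{s/g}$ strategies and accuracy $\epsilon'=\epsilon/g^{O_\delta(1)}$.

The pairs are hard-wired into the reduction. The penalties can be rounded to $O(\log(1/\epsilon'))$ bits, which leaves $A+B$ unchanged and costs a factor of two in the accuracy. ◀

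## 6 Conclusion and Open Problems

A large cover number forces a large selector, and a selector lets blow-ups of the matrix encode hard problems. Under the hypotheses of Corollary 4, no other parameter of $A+B$ that is monotone under blow-ups can improve on a cover exponent greater than one. An algorithm with a better exponent on some class of games, such as the generalization to random games asked for in [3], must use information that blow-ups of $A+B$ do not preserve.

Some loss in the structure theorem is unavoidable. Corollary 10 with $\Omega(d)$ in place of $d^{1-\delta}$ would, through the reduction lemma of [6], imply Pietsch's duality conjecture for metric entropy, which was recently disproved [21].

The accuracy in Theorem 1 must depend on $g$ if End-of-Line is exponentially hard, since games over the identity matrix have a polynomial time approximation scheme. We do not know whether a cover exponent above one rules out such a scheme for finding an arbitrary equilibrium, as it does for the other two problems. It also remains open to make the reductions uniform, and to find the right parameter when rows may not be negated.
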